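# Exact Dual Bounds and a Branch-and-Bound Hierarchy for Partial-Ordering Based Coloring Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vertex coloring problem, a graph has to be colored with as few colors as possible so that no edge is monochromatic. Jabrayilov and Mutzel ranked the assignment and the partial-ordering based integer linear programming (ILP) models for this problem by their LP bounds. For their strengthened models they proved the bound $2+1/|V|$ on connected non-bipartite graphs. We compute the LP bounds of these models exactly, and we give a model of the same asymptotic size whose bound on all such graphs is $3$. We then extend the ranking from the root to the entire branch-and-bound tree. The hybrid version of the new model is at least as strong as all previously ranked models, for every number of leaves. Its advantage over the assignment model can be superpolynomial, and we determine the largest possible advantage up to a constant factor in the exponent. Finally, the pure and the hybrid models, whose LP bounds coincide, are exponentially far apart on 4-chromatic graphs.

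## 1 Introduction

The chromatic number $\chi$ of a graph $G=(V,E)$ is the least number of colors in a proper coloring of $G$. Two kinds of ILP models are commonly used to compute it. Models such as set covering [12] select independent sets. The *assignment* model ASS [13] and the *partial-ordering* model POP [10] describe the color of each vertex explicitly. They have $O(|V|H)$ variables and $O(|E|H)$ constraints, where $H\ge\chi$, and they work well on sparse graphs.

Jabrayilov and Mutzel [11] introduced two strengthenings POP1 and POP2 of POP. Each of these three *pure* models has a *hybrid* version, called POPH, POPH1 and POPH2, which also contains the assignment variables. The main theorem of [11] orders the models by the values of their LP relaxations:

$$\mathrm{POP2}=\mathrm{POPH2}\ \succ\ \mathrm{POP1}=\mathrm{POPH1}\ \succ\ \mathrm{ASS}\ \succ\ \mathrm{POP}=\mathrm{POPH}.$$

It rests on the bound $2+1/|V|$ for POP1 on connected non-bipartite graphs.

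Experiments give a different order. In [11], POPH2 solves 84 instances, ASS solves 81 and POP2 solves 74. The later study of Faber, Jabrayilov and Mutzel [7] also places its hybrid ILP first and its pure ILP last. The LP bound describes only the root of the branch-and-bound tree, so it is natural to compare whole trees.

Such comparisons have been made in other settings. Yıldız and Vielma [15] and Dash, Günlük and Hildebrand [5] study how the encoding of a discrete variable affects branching. Hwang and Mitchell [8] separate 2-way from $d$-way branching in constraint satisfaction. In tree-like resolution, the pigeonhole principle with $m$ holes needs size $2^{\Omega(m\log m)}$ in the unary encoding [3, 9], but only $2^{O(m)}$ in the binary encoding [4]. We know of no such result for the coloring models above.

*Our contribution.* Let $n=|V|$.

- We determine the LP bounds of all the above models exactly. They never exceed $5/2$, and fixing a single variable makes ASS strictly stronger than POP2.
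- We give a model POP3 of the same asymptotic size that is strictly stronger than all of these. It raises the guarantee $2+1/n$ to $3$ (Theorem 6).
- We extend the ranking to trees (Theorem 13). The hybrid model POPH3 dominates all models of [11] for every number of leaves. On some instances every partial-ordering model needs at most $n$ leaves, while ASS needs $n^{\Omega(\log n)}$. A simulation shows that a larger than quasi-polynomial gap is impossible.
- We construct 4-chromatic graphs on which ASS and the hybrid models need $O(n)$ leaves, while every pure model needs $2^{\Omega(n/\log n)}$.

*Outline.* Section 2 fixes the notation and Section 3 states the models. Section 4 treats the LP bounds, and Section 5 treats branch-and-bound trees.

## 2 Notations

We write $[t]=\{1,\dots,t\}$ and $N(v)$ for the neighborhood of $v$. Logarithms have base 2.

An *instance* consists of a connected graph $G$ with $n\ge2$ vertices, an integer $H\ge\chi$, and a numbered clique $Q=\{q_1,\dots,q_s\}$. We put $q=q_s$. In every model, $q_i$ is precolored with color $i$ for $i<s$. The case $s=1$, *without precoloring*, is the setting of the main theorem of [11]. The implementation in [11] precolors a large clique.

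A *tree* for a model $M$ is a binary tree in which each inner node selects a binary variable of $M$. The variable is fixed to 0 in one child and to 1 in the other. The *value* of a node is the LP optimum under the fixings on its path from the root, or $\infty$ if this LP is infeasible.

Let $\nu_N(M)$ be the maximum, over all trees with at most $N$ leaves, of the smallest value of a leaf. Then $\nu(M):=\nu_1(M)$ is the LP bound, also called the *dual bound*. A tree is *certifying* if all its leaves have value greater than $\chi-1$. Let $\tau(M)$ be the least number of leaves of a certifying tree.

We write $M\succ M'$ if $\nu(M)\ge\nu(M')$ holds on all instances under consideration and is strict on at least one.

## 3 Assignment and partial-ordering based models

Below, $v$ ranges over $V$, $uv$ over $E$ and $i$ over $[H]$, unless stated otherwise.

### 3.1 Assignment-based ILP models

The model ASS has binary variables $x_{v,i}$ ($v$ has color $i$) and $w_i$ (color $i$ is used). It minimizes $\sum_i w_i$ subject to

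$$\textstyle\sum_i x_{v,i}=1,\tag{1}$$
$$x_{u,i}+x_{v,i}\le w_i,\tag{2}$$
$$\textstyle w_i\le\sum_v x_{v,i},\tag{3}$$
$$w_i\le w_{i-1}\qquad(i\ge2).\tag{4}$$

We write $\mathrm{ASS}^*$ for ASS with the additional fixing $x_{q,s}=1$.

### 3.2 Partial-ordering based ILP models

The binary variable $g_{i,v}$ states that the color of $v$ exceeds $i$. As in [11], we eliminate the complementary variables. Put $g_{0,v}=1$ and $x_{v,i}=g_{i-1,v}-g_{i,v}$. The model POP minimizes $1+\sum_i g_{i,q}=\sum_t t\,x_{q,t}$ subject to

$$g_{H,v}=0,\qquad x_{v,i}\ge0,\tag{5}$$
$$g_{i,v}\le g_{i,q},\tag{6}$$
$$x_{u,i}+x_{v,i}\le1.\tag{7}$$

POP1 tightens (7) to

$$x_{u,1}+x_{v,1}\le g_{1,q},\qquad x_{u,i}+x_{v,i}\le g_{i-1,q}\quad(i\ge2).\tag{8}$$

POP2 additionally requires

$$g_{i,v}\le g_{i+1,q}\qquad(v\in N(q),\ i<H).\tag{9}$$

In a pure model, $x_{v,i}$ is only an abbreviation. In the corresponding hybrid model it is a binary variable, so it is available for branching. The two versions have the same dual bound.

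### 3.3 Strengthening the POP2 model

We apply Balas' disjunctive lifting [1] to the two smallest possible colors of $q$. For $t\in T:=\{s,s+1\}\cap[H]$ and $i\in[t]$, let $y^t_{v,i}\ge0$ be a continuous variable representing the product $x_{q,t}x_{v,i}$. The model POP3 extends POP2 by

$$\textstyle\sum_{i\le t}y^t_{v,i}=x_{q,t},\qquad y^t_{q,t}=x_{q,t},\tag{10}$$
$$y^t_{u,i}+y^t_{v,i}\le x_{q,t},\qquad y^t_{v,i}\le x_{v,i}\qquad(i\le t)\tag{11}$$

for $t\in T$, and by the analogue of (3),

$$\textstyle g_{i-1,q}\le\sum_v x_{v,i}.\tag{12}$$

Its hybrid version is POPH3. Both have $O(|V|H)$ variables and $O(|E|H)$ constraints. By a *partial-ordering model* we mean any of the four pure or four hybrid models.

For $s\le t\le H$, let $F_t$ be the set of nonnegative vectors $x$ that use only colors in $[t]$ and satisfy (1), (7), the precoloring, and $x_{q,t}=1$. A point of $F_t$ is *full* if $\sum_v x_{v,i}\ge1$ for all $i\le t$. Every point of $F_s$ is full.

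**Lemma 1.** *Every full point of $F_t$ extends to an LP solution of value $t$ of ASS and of each partial-ordering model. If $t=s$, it also extends to one of $\mathrm{ASS}^*$.*

*Proof.* For the assignment models, put $w_i=1$ for $i\le t$ and $w_i=0$ otherwise.

For the other models, put $g_{i,v}=\sum_{j>i}x_{v,j}$. Then $g_{i,q}$ is 1 for $i<t$ and 0 otherwise. Since $G$ has an edge, $t\ge2$. This gives (5)–(8) and (12). Constraint (9) holds because $x_{v,t}=0$ for $v\in N(q)$. Finally, put $y^t=x$ if $t\in T$, and set all other $y$-variables to 0. ∎

A suitably relabeled optimal coloring is a full point of $F_\chi$. Hence POP3 and POPH3 are correct models.

## 4 Polyhedral Results

In Lemmas 2–4 we assume that $s=1$ and that $G$ is not bipartite. Let $2k+1$ be the length of a shortest odd closed walk through $q$. The *level* of a vertex $v$ is $\min\{\operatorname{dist}(q,v),k\}$. An edge inside a level $j<k$ would give an odd closed walk of length $2j+1$ through $q$. So every edge joins two consecutive levels or lies inside level $k$.

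### 4.1 Dual Bounds of POP1 and POP2

**Lemma 2.** *We have $\nu(\mathrm{POP2})=2+\frac1{k+1}$. If $k\ge2$, then $\nu(\mathrm{POP1})$ has the same value.*

*Proof.* The two lower bounds are Lemmas 2 and 4 of [11]. It remains to give a solution of POP2 with this value.

Let $\varepsilon=1/(k+1)$, $\alpha_j=j\varepsilon/2$ and $\beta_j=1-(j+1)\varepsilon/2$. We use three colors and choose $(x_{v,1},x_{v,2},x_{v,3})$ according to the level $j$ of $v$:

| $j=0$ | $j=1$ | even $j\ge2$ | odd $j\ge3$ |
|---|---|---|---|
| $(0,1-\varepsilon,\varepsilon)$ | $(1-\varepsilon,\varepsilon,0)$ | $(\alpha_j,\beta_j,\varepsilon/2)$ | $(\beta_j,\alpha_j,\varepsilon/2)$ |

Then $g_{1,q}=1$ and $g_{2,q}=\varepsilon$, so the value is $2+\varepsilon$. Constraints (5), (6) and (9) are immediate.

Constraint (8) requires the two vectors on an edge to sum to at most $(1,1,\varepsilon)$. Levels 0 and 1 give $(1-\varepsilon,1,\varepsilon)$, and levels 1 and 2 give $(1,1-\varepsilon/2,\varepsilon/2)$. For later consecutive levels, use $\alpha_j+\beta_{j+1}=1-\varepsilon$ and $\beta_j+\alpha_{j+1}=1$. The vector of level $k$ is at most $(1/2,1/2,\varepsilon/2)$, which covers the edges inside that level. ∎

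**Lemma 3.** *If $k=1$, then $\nu(\mathrm{POP1})=2+1/\kappa$, where $\kappa=3-2^{3-H}$.*

*Proof.* Note that $2\le\kappa<3$. Let $q,v_1,v_2$ be a triangle. For an LP solution, put $a_i=g_{i,q}$ and $z_i=(x_{v_1,i}+x_{v_2,i})/2$.

Constraint (8) for $v_1v_2$ gives $z_1\le a_1/2$ and $z_i\le a_{i-1}/2$ for $i\ge2$. For $qv_1$ and $qv_2$ it gives $\sigma_i:=a_i-z_i\ge0$ for $i\ge2$. In particular, $z_H=0$. By induction,

$$z_i\le 2^{1-i}a_1+\sum_{j=2}^{i-1}2^{j-i}\sigma_j\qquad(i\ge2).$$

Let $\sigma=\sum_{i\ge2}\sigma_i$. Summing the bounds on $z_1,\dots,z_{H-1}$ yields $1\le\kappa a_1/2+\sigma\le\kappa(a_1/2+\sigma)$. The objective value is therefore

$$2+a_1-z_1+\sigma\ \ge\ 2+a_1/2+\sigma\ \ge\ 2+1/\kappa .$$

Conversely, take $a_i=2^{2-i}/\kappa$ for $i<H$ and $a_H=0$. For $v\ne q$, put $x_{v,1}=1/\kappa$ and $x_{v,i}=a_i$ for $i\ge2$. Since $\sum_{i\ge2}a_i=1-1/\kappa$, these entries sum to 1 and the value is $2+1/\kappa$. For $i=1$, constraints (6) and (8) follow from $\kappa\le3$. For $i\ge2$, they follow from $\sum_{j>i}a_j\le a_i\le a_{i-1}/2$ and $x_{q,i}+x_{v,i}=a_{i-1}$. ∎

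A triangle with a pendant path ending in $q$ has $k=n-2$, and hence $\nu(\mathrm{POP2})=2+1/(n-1)$. So a substantial improvement of the bound $2+1/n$ requires a different model.

### 4.2 Dual Bound of $\mathrm{ASS}^*$

For every $s$, constraints (3) and (4) do not affect $\nu(\mathrm{ASS}^*)$. To restore them, lower each $w_i$ to $\max_{uv\in E}(x_{u,i}+x_{v,i})$, which equals 1 for $i\le s$, and then sort the colors above $s$ by $w_i$.

**Lemma 4.** *We have $\nu(\mathrm{ASS}^*)=2+1/k$.*

*Proof.* Consider a solution of value $2+\delta$. It has $w_1=1$. Summing (2) over $i\ge2$ gives $x_{u,1}+x_{v,1}\ge1-\delta$ on every edge. On a closed walk $q,v_1,\dots,v_{2k},q$ we have $x_{v_1,1}=x_{v_{2k},1}=0$. Pairing consecutive vertices in the two possible ways yields

$$k(1-\delta)\le\sum_{j=1}^{2k}x_{v_j,1}\le k-1 .$$

Thus $\delta\ge1/k$.

Conversely, let $\delta=1/k$ and $w=(1,1,\delta,0,\dots,0)$. Put $\alpha_j=(j-1)\delta/2$ and $\beta_j=1-j\delta/2$. Give level 0 the vector $(1,0,0)$. Give level $j\ge1$ the vector $(\alpha_j,\beta_j,\delta/2)$ if $j$ is odd, and $(\beta_j,\alpha_j,\delta/2)$ if $j$ is even. Constraint (2) follows from $\alpha_1=0$, $\alpha_j+\beta_{j+1}\le1$, $\beta_j+\alpha_{j+1}=1$ and $\alpha_k\le\beta_k=1/2$. ∎

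### 4.3 Dual Bound of POP3

**Lemma 5.** *On every instance, $\nu(\mathrm{POP3})\ge\lceil\nu(\mathrm{ASS}^*)\rceil$. If $s=1$, then $\nu(\mathrm{POP3})=\min\{\chi,3\}$.*

*Proof.* Let $t^*$ be the least $t$ with $F_t\ne\emptyset$. We have $t^*\le s+2$. This is clear if $H\le s+1$. Otherwise, give each vertex outside $Q$ the value $1/2$ in colors $s$ and $s+1$ to obtain a point of $F_{s+2}$.

Consider an LP solution of POP3. The precoloring forces $x_{q,t}=0$ for $t<s$. If $s\le t<t^*$, then $t\in T$. If in addition $x_{q,t}>0$, then (10) and (11) give $y^t/x_{q,t}\in F_t$, a contradiction. Hence the objective $\sum_t t\,x_{q,t}$ is at least $t^*$.

Exchanging colors $s$ and $t^*$ in a point of $F_{t^*}$ gives a solution of $\mathrm{ASS}^*$ without (3) and (4), of value $t^*$. By the observation before Lemma 4, $\nu(\mathrm{ASS}^*)\le t^*$. This proves the first claim.

Now let $s=1$. If $\chi=2$, then $t^*=2$ and the claim follows. If $\chi\ge3$, the first claim and Lemma 4 give $\nu(\mathrm{POP3})\ge3$. The point of $F_3$ constructed above is full because $n\ge3$, so Lemma 1 gives equality. ∎

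### 4.4 Strength-relationship

The values $\nu(\mathrm{ASS})=2$ and $\nu(\mathrm{POP})\le3/2$ are given in [11]. Equality holds in the latter, since (6) and (7) imply $2g_{1,q}\ge g_{1,u}+g_{1,v}\ge1$. On bipartite graphs, all the other models have dual bound 2. Together with Lemmas 2–5, this gives the first main result.

**Theorem 6.** *Without precoloring, the dual bounds on connected non-bipartite graphs are:*

| | POP3 | $\mathrm{ASS}^*$ | POP2 | POP1 | ASS | POP |
|---|---|---|---|---|---|---|
| $k=1$ | $3$ | $3$ | $5/2$ | $2+\frac1{3-2^{3-H}}$ | $2$ | $3/2$ |
| $k\ge2$ | $3$ | $2+\frac1k$ | $2+\frac1{k+1}$ | $2+\frac1{k+1}$ | $2$ | $3/2$ |

*In particular,*

$$\mathrm{POP3}\succ\mathrm{ASS}^*\succ\mathrm{POP2}\succ\mathrm{POP1}\succ\mathrm{ASS}\succ\mathrm{POP}.$$

The guarantee $\min\{\chi,3\}$ is optimal unless $\mathrm P=\mathrm{NP}$. Indeed, a lower bound on $\chi$ that is computable in polynomial time and exceeds 3 whenever $\chi\ge4$ would decide 3-colorability.

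## 5 Branch-and-Bound Results

The dual bounds in Theorem 6 differ only by constants. We now ask what happens below the root.

- **(Q1)** Is one model strongest for every number of leaves?
- **(Q2)** How much can the partial-ordering models gain over ASS?
- **(Q3)** Do the pure and the hybrid models remain equally strong?

### 5.1 Simulations

**Lemma 7.** *Let $M$ be ASS or a partial-ordering model. Then $\nu_N(\mathrm{POPH3})\ge\nu_N(M)$ for all instances and all $N$.*

*Proof.* POPH3 contains the binary variables of every partial-ordering model and implies its constraints. So the same tree can be used.

For ASS, put $w_i=g_{i-1,q}$. By (5), (8) and (12), this maps LP solutions of POPH3 to LP solutions of ASS with the same value. In a tree for ASS, replace each branching on $w_i$ with $i\ge2$ by one on $g_{i-1,q}$. Replace each branching on $w_1$ by its subtree for $w_1=1$. No remaining leaf decreases in value. ∎

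The next proof repeats the smaller subtree at each branching, as in the rank argument for decision trees [6].

**Lemma 8.** *Every partial-ordering model $M$ satisfies $\tau(\mathrm{ASS})\le\chi^2\,\tau(M)^{\log\chi}$.*

*Proof.* In ASS, first branch on $w_\chi$. The 1-child has value at least $\chi$. In the 0-child, branch on $w_1,w_2,\dots$ to determine the number $t<\chi$ of ones. Then branch on the variables $x_{q,i}$ to determine the color $j\le t$ of $q$. This produces at most $2+\binom\chi2\le\chi^2$ leaves.

At each feasible leaf with $t<\chi$ we have $s\le j\le t$. After exchanging the names of colors $j$ and $t$, the feasible vectors $x$ form the set $X$ of full points of $F_t$. By Lemma 1, no point of $X$ satisfies the fixings of a leaf of a certifying tree for $M$. On $X$, each binary variable of $M$ and its complement have the form $x_v(A):=\sum_{i\in A}x_{v,i}$ with $A\subseteq[t]$.

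Let $\gamma=\log\chi\ge1$. It suffices to prove the following claim. A tree with $N$ leaves that branches on such sums can be replaced by a tree with at most $N^\gamma$ leaves that branches on single variables $x_{v,i}$, so that on $X$ the fixings of each new leaf imply those of some old leaf.

We use induction on $N$. Let the subtrees for $x_v(A)=1$ and $x_v(A)=0$ have $N_1$ and $N_2$ leaves. After complementing $A$ if necessary, $N_1\le N_2$. Branch on the variables $x_{v,i}$ with $i\in A$ in turn, always continuing in the 0-child. Each 1-child implies $x_v(A)=1$, and the last 0-child implies $x_v(A)=0$. Attach the inductively constructed trees. Since $|A|\le\chi-1=2^\gamma-1$, the number of leaves is at most

$$(2^\gamma-1)N_1^\gamma+N_2^\gamma\le(N_1+N_2)^\gamma .$$

The inequality holds because $(N_1+z)^\gamma-z^\gamma$ is nondecreasing in $z$ and equals $(2^\gamma-1)N_1^\gamma$ at $z=N_1$. ∎

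### 5.2 Hard instances for the assignment model

We use two tools from the study of the pigeonhole principle: the halving strategy of Dantchev, Galesi and Martin [4], and an asymmetric count as in [3]. A vertex $v$ is *confined* to a set $B$ at a node if all LP solutions there have $x_{v,i}=0$ for $i\notin B$.

**Lemma 9.**

*(a) Let $m$ be a power of two. At a node for a partial-ordering model, suppose that each of the vertices $u_0,\dots,u_m$ is confined to a union of consecutive color intervals, say $u_p$ to $B_{p,1}\cup\dots\cup B_{p,m}$. Then there is a subtree with at most $m4^{m-1}$ leaves such that, at each leaf, two vertices $u_p,u_{p'}$ are confined to intervals $B_{p,j},B_{p',j}$ with the same $j$.*

*(b) Let some nodes of a tree carry counters $(\alpha,\beta)$, with $(0,0)$ at the root. Suppose that each such node with $\alpha<a$ and $\beta<b$ has either a child with the same counters, or two children with counters $(\alpha+1,\beta)$ and $(\alpha,\beta+1)$. Then the tree has at least $\binom{a+b}{a}\ge(1+b/a)^a$ leaves.*

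*Proof.* (a) Suppose that $r+1$ vertices are confined to intervals whose second indices lie in a common range of length $r$. For each of them, one $g$-variable separates the two halves of this range. After branching on these $r+1$ variables, at least $r/2+1$ vertices lie in the same half. Doing this for $r=m,m/2,\dots,2$ gives $\prod_r2^{r+1}=m4^{m-1}$ leaves.

(b) By induction from the leaves and Pascal's rule, a node with counters $\alpha\le a$ and $\beta\le b$ has at least $\binom{a-\alpha+b-\beta}{a-\alpha}$ leaves below it. ∎

We first treat the models without precoloring, by adapting the resolution bounds of [3, 4, 9] to LP relaxations.

**Lemma 10.** *Let $m\ge8$ be a power of two, $G=K_{m+1}$ and $s=1$. Every partial-ordering model $M$ has $\tau(M)\le m4^{m-1}+1$, whereas $\tau(\mathrm{ASS})\ge(m/8)^{m/4}$.*

*Proof.* For the upper bound, branch on $g_{m,q}$. The 1-child has value at least $m+1$. In the 0-child, apply Lemma 9(a) with $B_{p,j}=\{j\}$. All resulting leaves violate (7).

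For the lower bound, descend a certifying tree for ASS. Follow $w_i=1$ for $i\le m$, and $w_i=x_{v,i}=0$ for $i>m$. Maintain a matching of vertices to colors in $[m]$, and a set of *rejected* pairs $(v,i)$ with both $v$ and $i$ unmatched. When a vertex or color becomes matched, its rejected pairs are discarded.

Consider a branching on $x_{v,i}$. If $v$ or $i$ is matched, follow the value given by the matching. If $(v,i)$ is rejected, follow 0. Otherwise enter both children. In the 1-child, match $v$ to $i$ and increase $\alpha$. In the 0-child, reject $(v,i)$ and increase $\beta$. Whenever a vertex or color lies in $\Delta:=m/8$ rejected pairs, match it along a pair that is not rejected, without changing the counters.

Put $a=m/4$ and $b=\Delta m/4$. The matching has at most $\alpha+\beta/\Delta$ pairs. So while $\alpha\le a$ and $\beta\le b$, there are $r\ge m/2=4\Delta$ unmatched colors, and all the above steps are possible.

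Choose $r$ of the $r+1$ unmatched vertices. Between them and the unmatched colors, the pairs that are not rejected form a bipartite graph of minimum degree at least $r-\Delta\ge r/2+1$. By Hall's theorem it contains two disjoint perfect matchings. Take their average, and give the last vertex the value $1/2$ in two unmatched colors not rejected for it. Together with the maintained matching, this is an LP solution of value $m$ at the current node. So the node is not a leaf, and Lemma 9(b) applies. ∎

The remaining instances come from list coloring. Given a graph $G_0$ with lists $L(v)\subseteq[s]$, add the clique $Q$ and join $v$ to $q_i$ for every $i\notin L(v)$. The points of $F_s$ then correspond to the solutions of (1) and (7) on $G_0$ that are supported on the lists.

Our instances have $\chi=s+1$, and we use two facts about them. First, an *initial branching* on $w_{s+1}$ or $g_{s,q}$ gives one child of value at least $s+1$, and one child in which all feasible vectors $x$ lie in $F_s$. Second, by Lemma 1, a node whose fixings are satisfied by a point of $F_s$ is not a leaf of a certifying tree.

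**Lemma 11.** *There are arbitrarily large instances, with $Q$ a maximum clique, on which every partial-ordering model $M$ has $\tau(M)\le n$, whereas*

$$\tau(\mathrm{ASS}),\ \tau(\mathrm{ASS}^*)\ \ge\ n^{(1/16-o(1))\log n}.$$

*The lower bound persists if, for every color $i$, one adds all inequalities $\sum_vc_vx_{v,i}\le c_0w_i$ such that $c^\top z\le c_0$ is valid for the stable set polytope of $G$.*

*Proof.* Let $m\ge2$ be a power of two, $h=4^m$ and $s=(m+1)mh$. Divide $[s]$ into consecutive intervals $B_{0,1},\dots,B_{0,m},B_{1,1},\dots,B_{m,m}$ of length $h$. The colors in $B_{p,j}$ are said to lie in *row* $p$ and *column* $j$.

The graph $G_0$ has vertices $u_0,\dots,u_m$, and the list of $u_p$ is row $p$. For all $p<p'$, $j\in[m]$, $i\in B_{p,j}$ and $i'\in B_{p',j}$, it also has a vertex $z_{ii'}$ with list $\{i,i'\}$, adjacent to $u_p$ and $u_{p'}$.

A list coloring would put the $m+1$ vertices $u_p$ into distinct columns, which is impossible. One extra color for all $u_p$ suffices, so $\chi=s+1$. Since $G_0$ is bipartite and all lists have at least two colors, $Q$ is a maximum clique. Moreover, $n=s+m+1+\binom{m+1}2mh^2$, so $\log n=4m+O(\log m)$.

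*Upper bound.* After the initial branching, apply Lemma 9(a). At a leaf where $u_p$ and $u_{p'}$ share column $j$, split into $h$ nodes that determine the color $i$ of $u_p$. For each $i'\in B_{p',j}$, the vertex $z_{ii'}$ is then forced to color $i'$, so $x_{u_{p'},i'}=0$. Hence these nodes are infeasible. There are at most $1+m4^{m-1}h\le n$ leaves in total.

*Lower bound.* Descend a certifying tree while maintaining $\alpha$ *taken* and $\beta$ *rejected* colors. A color is *dead* if it is rejected or shares its row or column with a different taken color. It is *open* if it is neither taken nor dead. Only open colors will be taken or rejected, so taken and dead colors keep their status. We impose the following rules for $i\in L(u_p)$ and all vertices $z_{ii'}$, where $i<i'$.

- If $i$ is taken, then $x_{u_p,i}=1$ and $z_{ii'}$ has color $i'$.
- If $i$ is dead, then $x_{u_p,i}=0$ and $z_{ii'}$ has color $i$.

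Every variable that is not constant on $F_s$ has the form $x_{u_p,i}$, $x_{z_{ii'},i}$ or $x_{z_{ii'},i'}$. If $i$ is not open, follow the value prescribed by the rules. If $i$ is open, taking and rejecting it prescribe opposite values, and we enter both children.

Suppose that $\alpha<m/2$ and $\beta<mh/2$. A row without a taken color has at least $(m-\alpha)h-\beta\ge2$ open colors. Give its vertex $u_p$ the value $1/2$ in two of them. If $i$ is open, give $z_{ii'}$ the value $1/2$ in both of its colors. The rules determine all other vertices.

We check (7) on the two edges at $z_{ii'}$. If $i$ is taken, then $i'$ is dead, so both edges are satisfied. If $i$ is dead, they are satisfied as well. If $i$ is open, then $i'$ is not taken, so all entries in colors $i$ and $i'$ on these edges are at most $1/2$. Thus we have a point of $F_s$ satisfying the current fixings. Lemma 9(b) gives at least $(1+h)^{m/2}\ge2^{m^2}$ leaves, as claimed.

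Finally, in every point of $F_s$, color $i$ is supported on $q_i$ and on non-neighbors of $q_i$ in the bipartite graph $G_0$. The edge inequalities and variable bounds describe the stable set polytope of a bipartite graph. So all the additional inequalities hold. ∎

### 5.3 Hard instances for the pure models

A pure model cannot exclude color 2 at a vertex by one branching while keeping both colors 1 and 3. We amplify this with a pebbling argument, following the idea that Ben-Sasson, Impagliazzo and Wigderson [2] used for tree-like resolution.

In the *pebble game* on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors all carry pebbles. Pebbles may be removed at any time. Paul, Tarjan and Celoni [14] proved that, for infinitely many $d$, there is such a graph $D$ with $d$ vertices and in-degree at most 2, in which reaching some vertex $r$ requires $\Omega(d/\log d)$ simultaneous pebbles. By adding at most $d$ new sources, we may assume that every non-source $u$ has exactly two predecessors $u'$ and $u''$.

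For $u\notin S$, let $p(S,u)$ be the number of pebbles needed to reach $u$ in $D-S$. One may first pebble another vertex $v\notin S$ and leave that pebble in place. Hence

$$p(S,u)\le\max\{p(S,v),\ 1+p(S\cup\{v\},u)\}.\tag{13}$$

**Lemma 12.** *There are arbitrarily large 4-chromatic graphs with $O(n)$ edges such that*

- *$\tau(M)=O(n)$ if $M$ is ASS or a hybrid model, and*
- *$\tau(M)=2^{\Omega(n/\log n)}$ if $M$ is a pure model.*

*This holds both with a precolored triangle and without precoloring.*

*Proof.* We use the list construction with $s=3$. The vertices of $D$ are the *main vertices* of $G_0$. Sources have list $\{1,3\}$, the vertex $r$ has list $\{2\}$, and the other main vertices have list $\{1,2,3\}$.

For every non-source $u$, join $u'$ and $u''$ by two new paths, with three and four inner vertices respectively. The inner vertices of one path form a *link*, with *terminals* $u,u',u''$. The second vertex of a link is its *center*. The center has list $\{1,2,3\}$ and is adjacent to $u$. The other link vertices have list $\{1,3\}$. Each terminal has exactly one neighbor in the link. The resulting graph is connected and has $n=\Theta(d)$ vertices and $O(n)$ edges.

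The two paths form a cycle of length 9. If $u$ has color 2, then both centers avoid color 2, so $u'$ or $u''$ must have color 2. Starting from $r$, this leads to a source with color 2. Hence there is no list coloring. Giving all main vertices a fourth color shows that $\chi=4$.

*Upper bound.* After the initial branching, process the non-sources $u$ in topological order. Branch on $x_{u,2}$ and continue in the 0-child. In the 1-child, the whole 9-cycle of $u$ is confined to $\{1,3\}$. Then (7) is tight for both colors on all its edges, which forces $x_{u',1}=1/2$. Branching on $x_{u',1}$ gives two infeasible leaves. The last 0-child is infeasible because $L(r)=\{2\}$. This tree has $O(n)$ leaves.

Without precoloring, follow the initial branching by branchings on the nine variables $x_{q_i,j}$ with $i,j\le3$. Each feasible outcome is the situation above with the colors renamed.

*States.* For the lower bound we use only points of $F_3$, so the argument covers both settings. A *state* consists of an integer $\Phi$, a set $S$ of main vertices with assigned colors in $\{1,3\}$, and some *frozen* links with assigned colorings. A main vertex $u\notin S$ is *hard* if $p(S,u)\ge\Phi$, and *free* otherwise. Hard vertices are assigned color 2. Initially $S=\emptyset$, no link is frozen, and $\Phi=p(\emptyset,r)$. So $r$ is hard.

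To *settle* a free vertex, we add it to $S$, assign it color 1 or 3, and decrease $\Phi$ by one. By (13), all hard vertices remain hard. Thus an assigned color never changes.

A proper list coloring of a link is *admissible* if it does not conflict with the assigned colors of the terminals. A link is frozen only when none of its terminals is free, and only with an admissible coloring. From then on, this coloring is its only admissible one.

Let $X$ be the set of points of $F_3$ that agree with the assigned colors of the main vertices and restrict on every link to a convex combination of admissible colorings. Settling and freezing can only shrink $X$.

*If $\Phi\ge3$, then $X\ne\emptyset$.* Give every free vertex the vector $(1/2,0,1/2)$. This respects the lists, since $r$ is hard and no source is hard. Frozen links keep their colorings. For any other link, it suffices to find a random proper coloring of the link and its terminals in which the terminals have the prescribed marginals. There are three cases.

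1. The terminal $u$ is not hard. Color the terminals independently and give the center color 2. Color the rest of the link greedily with 1 and 3, starting from $u'$ and from $u''$.
2. The terminal $u$ and one of $u',u''$ are hard. Sample the color of the other predecessor. Starting from it, color the link greedily with 1 and 3.
3. The terminal $u$ is hard, but $u'$ and $u''$ are not. If $u'\in S$ and $u''\notin S$, then $p(S,u)\le\max\{2,p(S,u'')\}<\Phi$, a contradiction. The symmetric case is the same, and $u',u''\in S$ would give $p(S,u)=1$. So both are free. Color the entire path from $u'$ to $u''$ alternately with 1 and 3, choosing each of the two ways with probability $1/2$.

Every edge of $G_0$ lies in one link or joins a link to one of its terminals. So the marginals form a point of $X$.

*Counting the leaves.* Consider a node of a certifying tree for a pure model, and a state for which all points of $X$ satisfy the fixings of the node. We show by induction on the subtree that it has at least $2^{\lfloor\Phi/3\rfloor}$ leaves.

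This is trivial for $\Phi<3$. Otherwise $X\ne\emptyset$, so the node branches on some $g_{i,v}$. If this variable is identically 0 or identically 1 on $X$, we pass to the corresponding child with the same state. If not, then $i\in\{1,2\}$ and one of the following cases occurs.

- The vertex $v$ is a free main vertex. Settle it with color 1 for the 0-child and with color 3 for the 1-child.
- The vertex $v$ lies in a link with two admissible colorings, one giving $v$ a color at most $i$ and one giving it a color above $i$. For each child, take the corresponding coloring. Visit $u,u',u''$ in this order. Settle each terminal that is free when visited, with a color in $\{1,3\}$ different from that of its unique neighbor in the link. The vertex $u'$ or $u''$ may become hard before it is visited. This causes no conflict, because its neighbor has list $\{1,3\}$. The chosen coloring is therefore still admissible, and we freeze the link with it.

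In both cases, each child receives a state whose set $X$ satisfies its fixings, and $\Phi$ has decreased by at most 3. This completes the induction. At the root we obtain $2^{\lfloor p(\emptyset,r)/3\rfloor}=2^{\Omega(n/\log n)}$ leaves. ∎

### 5.4 Strength-relationship

Lemmas 7–12 combine to give the second main result.

**Theorem 13.** *Let $M$ be any partial-ordering model.*

1. *On every instance and for every $N$,*
$$\nu_N(\mathrm{POPH3})\ge\max\{\nu_N(M),\ \nu_N(\mathrm{ASS})\}.$$
2. *On every instance, $\tau(\mathrm{ASS})\le\chi^2\tau(M)^{\log\chi}$. The exponent is optimal up to a constant factor, with or without precoloring. With a precolored maximum clique, there are instances with $\tau(M)\le n$ and $\tau(\mathrm{ASS})=n^{\Omega(\log n)}$.*
3. *With or without precoloring, there are 4-chromatic instances on which ASS and all hybrid models have $\tau=O(n)$, while all pure models have $\tau=2^{\Omega(n/\log n)}$.*

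*Proof.* Only the optimality of the exponent remains to be checked. In Lemma 10 we have $\log\tau(M)=O(m)$, $\log\chi=O(\log m)$ and $\log\tau(\mathrm{ASS})=\Omega(m\log m)$. In Lemma 11 we have $\log\tau(M)=O(m)$, $\log\chi=O(m)$ and $\log\tau(\mathrm{ASS})\ge m^2$. In both cases the factor $\chi^2$ is negligible. ∎

We can now answer the three questions.

- **(Q1)** POPH3 is at least as strong as each model of [11] for every number of leaves.
- **(Q2)** The gain over ASS is at most quasi-polynomial, and a quasi-polynomial gain occurs. With precoloring, it occurs even if ASS receives all stable set inequalities.
- **(Q3)** No. A pure model can be exponentially worse than its hybrid version and than ASS. This happens at the smallest possible chromatic number for POP1, POP2 and POP3, since by Theorem 6 they need no branching when $\chi\le3$.

These are worst-case statements about optimal trees, and Lemma 11 uses the given numbering of the clique. They are consistent with the order observed in [7, 11]. We have not tested POP3 computationally.
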